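# POLYNOMIALLY MANY ROLLOUTS TELL A REASONER WHEN TO STOP: NEAR-OPTIMAL STOPPING OF ANY SIMULABLE PROCESS WITH BOUNDED, OBSERVABLE COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An iterative reasoner that waits may repair a wrong answer or break a right one, so the best moment to act depends on every later decision. Simulated backward induction resolves this at a cost exponential in the horizon $T$. The best general alternative we know of is exponential in a power of $1/\epsilon$, where $\epsilon$ is the accuracy. We show that neither exponential is necessary. Suppose the next round can be sampled from any transcript, and stopping costs lie in $[0,1]$ and can be computed from the transcript. Then the optimal value can be estimated to root-mean-square error $\epsilon$ from $O(T^2\epsilon^{-p})$ sampled rounds in expectation, and an $\epsilon$-optimal rule can be run with polynomially many. The exponent $p$ is universal, though very large. No assumption is made on dimension, memory or smoothness. We also determine how deeply forecasts must be nested. With exact conditional expectations, forecasting repairs and breaks, then forecasting the repairs and breaks those forecasts imply, and so on, has regret at most $2^{1-k}$ after $k$ passes at every horizon. Conversely, for each $k$ there is a population on which all rules using $k$ orders of forecasts lose at least $4^{-(k+1)}$. Given the sampler and accurate error probabilities, a certified rule can therefore approach the highest automation any stopping rule attains under a wrong-action budget, at polynomial cost.

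## 1 INTRODUCTION

A system that revises its answer over several rounds has to choose when to commit and when to escalate. Anonymous (2027) formalise the goal as maximising automation under a budget on wrong actions. They show that waiting changes the risk through three flows: answers it breaks, answers it fixes and errors it defers. They then certify confidence thresholds by Learn-then-Test (Angelopoulos et al., 2025).

Certification says that a rule is safe. It does not say how far the rule is from the best one. Anonymous (2027, Appendix K.2) try to close that distance by forecasting fixes and breaks. They find no reliable gain over a scalar confidence and leave open what a richer use of the transcript could achieve. We study the strongest form of that question: *what does it take to match the best of all rules that read the transcript?*

The difficulty is nesting. Whether waiting is worthwhile depends on whether a later repair will be recognised and acted on, which depends in turn on the forecasts made at that later round. Unrolling this by simulation produces a tree of size exponential in $T$ (Broadie & Glasserman, 1997; Kearns et al., 2002). Goldberg & Chen (2018) cut the nesting to depth about $1/\epsilon$, which is polynomial in $T$ for fixed $\epsilon$ but exponential in a power of $1/\epsilon$. To our knowledge, no algorithm polynomial in both was known for general processes.

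**Contributions.** **(i) Mechanism.** Iterating exact fix and break forecasts halves a uniform bound on the regret at each pass, whatever the horizon (Theorem 1). **(ii) Identification.** Two populations can share the joint law of all forecasts up to order $k$ while their optimal costs differ by $4^{-(k+1)}$ (Theorem 2). The order needed in the worst case is thus $\Theta(\log(1/\epsilon))$. **(iii) Computation.** Our main result is a fully polynomial additive approximation scheme for finite-horizon optimal stopping, assuming only a simulator and observable costs in $[0,1]$ (Theorem 3). It applies equally to a Bermudan option with bounded payoff on a high-dimensional, path-dependent underlying. **(iv) Certification.** From i.i.d. labelled trajectories, the resulting rules can be certified whatever the quality of the error model. Their automation is near-optimal when that model is accurate (Corollary 6).

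## 2 STOPPING ON THE WHOLE TRANSCRIPT

A reasoner runs for $T$ rounds. The transcript $\mathcal F_t$ holds the input and everything produced through round $t$. The indicator $E_t$ equals one if the round-$t$ answer is wrong, and it is generally hidden. We allow any joint law of transcripts and errors, which includes tasks such as code generation where several answers can be right. Write $e_t=\Pr(E_t=1\mid\mathcal F_t)$ and $a\wedge b=\min\{a,b\}$.

**Policies.** A *rule* is a possibly randomised stopping time $\tau\in\{1,\dots,T+1\}$. It acts on the round-$\tau$ answer if $\tau\le T$ and escalates otherwise. Its risk and automation are
$$R(\tau)=\Pr(\tau\le T,\ E_\tau=1),\qquad A(\tau)=\Pr(\tau\le T).$$
For a budget $\beta\in(0,1)$, the benchmark is $A^\star(\beta)=\sup\{A(\tau):R(\tau)\le\beta\}$, taken over all rules.

**Pricing escalation.** For a price $\mu\in[0,1]$, let
$$J_\mu(\tau)=R(\tau)+\mu\,(1-A(\tau)).\tag{1}$$
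The *regret* of $\tau$ is $J_\mu(\tau)-\min_{\tau'}J_\mu(\tau')$. The optimal cost from round $t$ is given by $V_{T+1}=\mu$ and $V_t=e_t\wedge\mathbb E[V_{t+1}\mid\mathcal F_t]$. Section 5 converts small regret at every price into near-optimal automation.

**What simulation requires.**

**Assumption 1 (Replay).** *Given a transcript through any round $t<T$, one call returns an independent draw of the transcript through round $t+1$ from its conditional law.*

Resuming a language model from a stored context is such a call. Section 3 does not use this assumption.

## 3 HOW REGRET FALLS WITH THE ORDER OF THE FORECAST

Fix $\mu\in(0,1]$. Start from a cost $F^0_t=E_t$ for acting, a cost $B^0_t=0$ for waiting and an escalation cost $F^0_{T+1}=\mu$. Given the costs of pass $k$, compute along each trajectory the best cost in hindsight,
$$m^k_{T+1}=F^k_{T+1},\qquad m^k_t=F^k_t\wedge(B^k_t+m^k_{t+1}).$$
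Then forecast how much each choice will be regretted:
$$F^{k+1}_t=\mathbb E[F^k_t-m^k_t\mid\mathcal F_t],\qquad B^{k+1}_t=\mathbb E[B^k_t+m^k_{t+1}-m^k_t\mid\mathcal F_t],\tag{2}$$
with $F^{k+1}_{T+1}=0$. Both forecasts are non-negative, and a pass treats all rounds at once.

At $\mu=1$, $F^1_t$ is the probability that the current answer is wrong and some later one is right. Likewise $B^1_t$ is the probability that it is right and all later ones are wrong. These are the "all later rounds" targets of Anonymous (2027, Appendix K.2), conditioned on the full transcript. Their construction is therefore the first pass of (2).

**Theorem 1 (Each pass halves the regret bound).** *For every population, horizon and $k\ge1$, the exact forecasts (2) satisfy, almost surely for all $t\le T$,*
$$0\le F^k_t-(e_t-V_t)\le\mu\,2^{1-k}.$$
*The rule that acts at the first round with $F^k_t\le\mu2^{1-k}$, and escalates if there is none, has regret at most $\mu2^{1-k}$.*

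The proof (Appendix A) rests on two facts. A pass lowers the cost of every rule by the same amount, namely the expected hindsight cost. And if the remaining optimal cost is at most $c$ from *every* transcript, a rule can gamble on matching hindsight and lose at most $c$ when the gamble fails. The second fact keeps the amount removed proportional to what is left.

Could a better use of low-order forecasts do much more? Put $\Phi^0=(E_1,\dots,E_T)$ and define
$$\phi^k_t=\operatorname{Law}(\Phi^{k-1}\mid\mathcal F_t),\qquad \Phi^k=(\Phi^{k-1},\phi^k_1,\dots,\phi^k_T).$$
An *order-$k$ rule* decides at round $t$ from $(\phi^j_u)_{j\le k,\,u\le t}$ and independent randomness. It may be designed with full knowledge of the population. Exact confidence and all exact transition probabilities have order one, and the rule of Theorem 1 has order $k$.

**Theorem 2 (No fixed order identifies the optimum).** *Let $\mu=1/2$ and $k\ge1$. There are two populations with $T=k+1$ under which $\Phi^k$ has the same law and whose optimal costs differ by $4^{-(k+1)}$. On one of them, every order-$k$ rule has regret at least $4^{-(k+1)}$.*

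So a transition model can fall short even when it is fitted perfectly. What it omits is whether the reasoner will later *know* that its answer has changed for the better.

## 4 STOPPING WITHOUT AN EXPONENTIAL TREE

Logarithmic depth does not by itself give a polynomial algorithm. Simulating (2) directly evaluates the previous pass at every round of every rollout, which costs at least a factor of order $T$ per pass. A different construction removes this factor.

**Theorem 3 (Fully polynomial optimal stopping).** *There are universal constants $C$ and $p$ with the following property. Let Assumption 1 hold, and let stopping at round $t\in\{1,\dots,T\}$ cost $Z_t\in[0,1]$, a number returned with the transcript. Stopping is compulsory at round $T$. For every $\epsilon\in(0,1]$:*

*(i) From any transcript through a round $t<T$, Algorithm 1 estimates*
$$Q_t=\min_{t<\tau\le T}\mathbb E[Z_\tau\mid\mathcal F_t]$$
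*with root-mean-square error at most $\epsilon$. It uses at most $CT^2\epsilon^{-p}$ replay calls and arithmetic operations in expectation.*

*(ii) There is a randomised rule whose expected cost is within $\epsilon$ of the optimum. It uses at most $CT^3\epsilon^{-p}\log(2T/\epsilon)$ calls and operations per trajectory in expectation.*

Problem (1) is the case of horizon $T+1$ with $Z_t=e_t$ and $Z_{T+1}=\mu$. Bounded charges for latency, or an option to escalate early, can be included in $Z_t$.

**Instances.** The algorithm repeatedly turns one simulator into another. An *instance* is a randomised procedure $\mathrm{step}(x)$ that returns an *outcome* $(X,Z)$. Here $X$ is the next state or a terminal symbol $\dagger$, and $Z$ is an *offer*, the cost of stopping now. Calls use fresh randomness, and every run reaches $\dagger$ within $T$ steps. The value of continuing is
$$Q(\dagger)=+\infty,\qquad Q(x)=\mathbb E_x[Z\wedge Q(X)].\tag{3}$$
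The instance has *range* $M$ if $|Z|\le M$ always. It has *length* $H$ if a run from any state takes at most $H$ steps in expectation. A *$\Delta$-hint* is a randomised procedure that estimates $Q(x)$ with root-mean-square error at most $\Delta$ at every non-terminal state.

### 4.1 Thinning: few rounds matter

An offer can be skipped if an equally good one will almost certainly follow. On any trajectory, only a few offers are last chances at their level of cost, and rollouts can estimate whether the current offer is one.

**Lemma 4 (Thinning).** *Let an instance have range $M$ and length $H$, and let $0<\eta\le M$. There is a randomised test, using at most $4HM/\eta$ steps in expectation, that marks an outcome $(x,z)$ with some probability $r(x,z)$ and always marks terminal outcomes. It has the following properties.*

*(a) A run from any state contains at most $13(M/\eta)^2$ marked outcomes in expectation.*

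*(b) For $x\ne\dagger$, $\ (1-r(x,z))\,(Q(x)-z)\le\eta$.*

*(c) Let $\sigma$ index the first marked outcome. Let $Q^{\rm th}$ be the value of the* thinned instance, *whose step returns $(X_\sigma,Z_\sigma)$. Then*
$$Q(x)\le\mathbb E_x[Z_\sigma\wedge Q(X_\sigma)]\le Q^{\rm th}(x)\le Q(x)+2\eta .$$

### 4.2 Shrinking: rough values lower the stakes

Thinning bounds the length in terms of the range. The next lemma lowers the range.

**Lemma 5 (Shrinking).** *Let $\Delta\ge3$. Let an instance have range $\Delta^{13}$, length $H=13\Delta^{28}$ and a $\Delta$-hint. There is a function $N$ on its states, and a new instance with states $(x,s)$, $|s|\le8\Delta^9$, range $\Delta^{12}$ and length $H$, whose value $Q'$ satisfies*
$$\big|Q'(x,s)-\big(Q(x)-N(x)+s\big)\big|\le182/\Delta\tag{4}$$
*at every state. One step of the new instance takes $\Delta^{O(1)}$ old steps and hints in expectation. So does an estimate $\hat N(x)$ of $N(x)$ with root-mean-square error at most $1/\Delta$.*

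The hint has error $\Delta$, yet the error in (4) is of order $1/\Delta$. This is possible because the hint mostly serves as a baseline subtracted from the offers, and an inaccurate baseline causes no bias. The subtraction leaves a running charge $s$ at each step. To keep these charges from accumulating, each is paid through a rare lottery that ends the run. The hint's error enters the value only when that lottery fires.

### 4.3 Why the recursion is polynomial

**Algorithm 1** $\mathrm{Est}(x,\epsilon)$

1. Divide all offers by $\epsilon$ and call the result $I_0$. Set $\Delta_0=\epsilon^{-1/13}$ and $\Delta_{i+1}=\Delta_i^{12/13}$. Let $\ell$ be the first index with $\Delta_\ell<2^{13}$.
2. For $i=0,\dots,\ell-1$, define $I_{i+1}$ and $N_i$ by thinning $I_i$ with $\eta=1/\Delta_i$ and then shrinking with $\Delta=\Delta_i$. A state of $I_i$ has the form $y_i=(x',s_0,\dots,s_{i-1})$, where $x'$ is an original state. At that state, use the hint
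$$\frac{\mathrm{Est}(x',\epsilon\Delta_i/2)}{\epsilon}+\sum_{j<i}\big(s_j-\hat N_j(y_j)\big).\tag{5}$$
3. Thin $I_\ell$ with $\eta=1/10$. Its range and length are now universal constants. Estimate its value at $(x,0,\dots,0)$ to root-mean-square error $1/2$ with a sampled tree of constant size.
4. Add $\sum_{j<\ell}\hat N_j(x,0,\dots,0)$, multiply by $\epsilon$ and return the result.

The instances are procedures and are never tabulated. The key to the cost is that the most accurate hints are needed only in the last stages, where the range, and hence the length, is already small. Stage $i$ asks for $\Delta_i^{O(1)}$ hints, however large $T$ and $1/\epsilon$ are. The expected cost $K(\epsilon)$ therefore obeys
$$K(\epsilon)\le C_0T^2\epsilon^{-q/13}+C_0\sum_{i<\ell}\Delta_i^{\,q}\,K(\epsilon\Delta_i/2)\tag{6}$$
for universal constants $C_0$ and $q$, and (6) has a polynomial solution.

## 5 CERTIFICATION: FROM PRICES TO A BUDGET

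In practice $e_t$ is replaced by a fixed model $\hat e_t\in[0,1]$ computed from the transcript. Measure its error by
$$\kappa=\sup_\tau\big|\mathbb E[(E_\tau-\hat e_\tau)\mathbf 1\{\tau\le T\}]\big|,$$
which is zero when $\hat e_t=e_t$.

**Corollary 6 (Automation under a budget).** *(i) For every $k\ge1$ and budget $\beta$, the supremum of $A$ over order-$k$ rules with $R\le\beta$ is at least $A^\star(\beta)-2^{1-k}$.*

*(ii) Let Assumption 1 hold, $\gamma\in(0,1)$ and $0<\epsilon<\beta/2$. From $\lceil\log(12/(\gamma\epsilon))/(2\epsilon^2)\rceil$ i.i.d. labelled trajectories one can construct a rule $\hat\tau$ such that, with probability at least $1-\gamma$,*
$$R(\hat\tau)\le\beta\qquad\text{and}\qquad A(\hat\tau)\ge A^\star(\beta)-\frac{6\epsilon+2\kappa}{\beta}.$$
*Constructing and running the rule take an expected number of calls polynomial in $T$, $1/\epsilon$ and $\log(1/\gamma)$.*

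The risk guarantee holds for every $\kappa$ and needs no monotonicity. The number of labelled trajectories does not depend on $T$.

## 6 RELATED WORK

Risk-controlled stopping for language models calibrates within a chosen family of rules (Wang et al., 2026; Anonymous, 2027), and Wu & Rus (2026) quantify the cost of certifying a fixed rule. Hammar et al. (2026) obtain optimal thresholds for self-refinement under structural conditions on the dynamics. Our benchmark is all rules, with arbitrary dynamics.

The closest work is Goldberg & Chen (2018), who use the same simulation model. Their expansion in nested hindsight minima has error at most $1/(k+1)$ after $k$ terms. After its first pass, our recursion (2) is the additive dual iteration of Chen & Glasserman (2007), written in terms of regrets. That iteration builds on Rogers (2002) and Haugh & Kogan (2004). Its convergence was known, and our contribution is the horizon-free geometric rate. The threshold argument behind the rate is in the style of prophet inequalities for bounded sequences (Hill & Kertz, 1983).

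Regression methods require a good approximating class (Longstaff & Schwartz, 2001; Tsitsiklis & Van Roy, 2001). Multilevel fixed-point methods achieve polynomial cost under conditions on a discount factor (Beck et al., 2023). When actions steer the process, exponential dependence on the horizon is unavoidable (Kearns et al., 2002).

Algorithm 1 borrows three devices: subtracting an approximate value function (Ng et al., 1999; Andersen & Broadie, 2004), Russian-roulette sampling, and the multilevel principle of making few accurate calls and many rough ones (Giles, 2008). What we add are the two reductions and the recursion that alternates them.

## 7 CONCLUSION

For a simulable process with bounded, observable costs, near-optimal stopping takes polynomial time in both the horizon and the inverse accuracy. Forecasts of fixes and breaks are the right ingredients for a stopping rule, and in the worst case they must be nested to logarithmic depth.

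**Limitations.** The exponent our proof gives is enormous, so Theorem 3 settles a complexity question and is not a practical method. Its rollouts also cost far more than the rounds they save. Theorem 1 is closer to practice, but it concerns exact forecasts, and we report no experiments. All guarantees are additive, and the automation guarantee is useful only when $\kappa$ is small relative to $\beta$. The smallest possible $p$ remains open, as does the best rate between $2^{-k}$ and $4^{-k}$.

## A PROOFS FOR SECTION 3

We use the standard facts of finite-horizon stopping. The optimal cost process is a submartingale. It is a martingale up to the first time $\tau^\star$ at which it equals the stopping cost, and $\tau^\star$ is optimal. Independent randomness changes none of this.

**Proof of Theorem 1.** For $\tau\ge t$, write $C^k_t(\tau)=\sum_{t\le u<\tau}B^k_u+F^k_\tau$. Telescoping gives the pathwise identity
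$$C^k_t(\tau)=m^k_t+\sum_{t\le u<\tau}(B^k_u+m^k_{u+1}-m^k_u)+(F^k_\tau-m^k_\tau).$$
The events $\{u<\tau\}$ and $\{\tau=u\}$ are known at round $u$, so (2) yields
$$\mathbb E[C^{k+1}_t(\tau)\mid\mathcal F_t]=\mathbb E[C^k_t(\tau)\mid\mathcal F_t]-\mathbb E[m^k_t\mid\mathcal F_t].\tag{7}$$
Let $h^k_t$ be the minimum of $\mathbb E[C^k_t(\tau)\mid\mathcal F_t]$ over $\tau\ge t$. Then $h^0_t=V_t\le\mu$, every $h^k_t$ is non-negative, and
$$h^{k+1}_t=h^k_t-\mathbb E[m^k_t\mid\mathcal F_t].$$
The shift in (7) does not depend on $\tau$. Comparing $\tau=t$ with the optimum therefore gives $F^k_t-h^k_t=e_t-V_t$ for $k\ge1$. It remains to show $h^k_t\le\mu2^{1-k}$, which is clear for $k=1$.

Suppose $k\ge1$ and $h^k_u\le c$ for all $u$. The costs of pass $k$ are adapted. Fix $t$ and $\theta\ge0$, and put $S_u=\sum_{t\le v<u}B^k_v$. Wait until the first $u\ge t$ with
$$S_u+F^k_u\le\theta\qquad\text{or}\qquad S_u+B^k_u>\theta .$$
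Up to and including that time $S_u\le\theta$, and the time arrives by $T+1$ because $F^k_{T+1}=0$. If the first condition holds, stop. Otherwise proceed optimally from $u$, at a further expected cost of at most $c$.

In the second case, every stopping round on this trajectory has total cost above $\theta$, so $m^k_t>\theta$. Hence
$$h^k_t\le\theta+c\Pr(m^k_t>\theta\mid\mathcal F_t).$$
Almost surely this holds for all rational $\theta$, and then for all $\theta$ by right-continuity. Integrating over $\theta\in[0,h^k_t]$ gives $\mathbb E[m^k_t\mid\mathcal F_t]\ge(h^k_t)^2/(2c)$. Thus
$$h^{k+1}_t\le h^k_t-\frac{(h^k_t)^2}{2c}\le\frac c2,$$
which proves the first claim.

Let $\tau$ be the stated rule, and set $e_{T+1}=\mu$. Since $F^k_{\tau^\star}\le\mu2^{1-k}$, we have $\tau\le\tau^\star$, so $\mathbb EV_\tau$ is the optimal cost. The regret is $\mathbb E[e_\tau-V_\tau]\le\mathbb EF^k_\tau\le\mu2^{1-k}$. □

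**Proof of Theorem 2.** For each $k\ge0$ we construct populations $P_k$ and $P'_k$ with $k+1$ rounds. They give $\Phi^k$ the same law, and their optimal costs satisfy $v'_k-v_k=4^{-(k+1)}$.

For $k=0$, let $E_1$ be a fair coin that the transcript reveals under $P_0$ and hides under $P'_0$. Then $v_0=1/4$ and $v'_0=1/2$.

Given the pair for $k$, put $a=(v_k+v'_k)/2$. Prepend a round whose error $E_1\sim\mathrm{Bernoulli}(a)$ is independent of everything else and never revealed. A fair coin $\xi$ chooses whether the remaining rounds follow $P_k$ or $P'_k$. Under $P_{k+1}$, the first transcript consists of $\xi$. Under $P'_{k+1}$, it is empty and $\xi$ is revealed at round 2. Then
$$v'_{k+1}=a,\qquad v_{k+1}=\tfrac12(v_k+a)=a-4^{-(k+2)}.$$

Let $\Psi^j$ be the record $\Phi^j$ of the chosen continuation, computed within that population. We claim that for $j\le k+1$ we have $\Phi^j=g_j(E_1,\Psi^j)$, with the same map $g_j$ under both new populations. This is clear for $j=0$. Suppose it holds for some $j\le k$.

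The law of $\Psi^j$ does not depend on $\xi$, so $\phi^{j+1}_1$ is a constant, the same in both populations. For $t\ge2$, the coin is known. The forecast $\phi^{j+1}_t$ is then the image under $g_j$ of the product of $\mathrm{Bernoulli}(a)$ and the continuation's own order-$(j+1)$ forecast. This proves the claim for $j+1$.

The pair $(E_1,\Psi^{k+1})$ has the same law in both populations, and hence so does $\Phi^{k+1}$. Under $P_{k+1}$, all first-round forecasts of order at most $k+1$ are constant. An order-$(k+1)$ rule therefore makes its first decision independently of $\xi$. Acting costs $a$ and waiting costs at least $a$, so its regret is at least $4^{-(k+2)}$. □

## B PROOFS FOR SECTIONS 4 AND 5

**Proof of Lemma 4.** Round offers up to $\bar z=\eta\lceil z/\eta\rceil$. Let $\bar Q$ be the value with rounded offers, so that $Q\le\bar Q\le Q+\eta$. Rounded offers take at most $2M/\eta+2$ values and differ by at most $3M$.

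For $x\ne\dagger$, let $\lambda(x,z)$ be the probability that every rounded offer in a run from $x$ exceeds $\bar z$. Draw $n=\lceil3M/\eta\rceil\le4M/\eta$ independent runs from $x$, and mark $(x,z)$ if at least one of them has this property. Then $r=1-(1-\lambda)^n$, so
$$n\lambda(1-r)\le r\le n\lambda .$$

*(a)* In a single run, consider the non-terminal outcomes whose rounded offer is strictly below all later ones. Their values are distinct from each other and from the terminal value, so there are at most $2M/\eta+1\le3M/\eta$ of them. Their expected number is $\mathbb E\sum\lambda(X_t,Z_t)$. The expected number of marks is therefore at most $1+3nM/\eta\le13(M/\eta)^2$.

*(b)* From $x$, accept the first rounded offer that is at most $\bar z$, or else the terminal one. This shows $\bar Q(x)\le\bar z+3M\lambda$. Hence
$$(1-r)(\bar Q(x)-\bar z)\le3M\lambda(1-r)\le r\eta.\tag{8}$$
Since $Q(x)-z\le\bar Q(x)-\bar z+\eta$, part (b) follows.

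*(c)* The first inequality is optional sampling for the submartingale $Z_t\wedge Q(X_t)$, whose first term has mean $Q(x)$. The second holds because removing offers cannot lower the value, so $Q\le Q^{\rm th}$.

For the third, we show $Q^{\rm th}\le\bar Q+\eta$ by induction on the maximal number of remaining steps. We have
$$Q^{\rm th}(x)=\mathbb E_x\big[r\,(Z\wedge Q^{\rm th}(X))+(1-r)\,Q^{\rm th}(X)\big],$$
where the integrand is read as $Z$ when $X=\dagger$. For $X\ne\dagger$, the induction hypothesis bounds the integrand by $\bar Q(X)+\eta$. It also bounds it by $r\bar Z+(1-r)(\bar Q(X)+\eta)$, which is at most $\bar Z+\eta$ by (8). So the integrand is at most $(\bar Z\wedge\bar Q(X))+\eta$, whose expectation is $\bar Q(x)+\eta$. □

**Proof of Lemma 5.** Put
$$M=\Delta^{13},\qquad\rho=\Delta^9,\qquad L=\Delta^{11},\qquad\zeta=1/(\Delta H).$$

*The baseline.* Clip the hint to $[-M,M]$, which cannot increase its error, and let $U(x)$ be its mean. Then $|U-Q|\le\Delta$. Set $U(\dagger)=+\infty$.

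Apply the marking of Lemma 4 with the coarse tolerance $\eta=\rho$. These marks serve only to define the baseline, and no offer is removed. Along a run from any state, $\mathbb E\sum r\le13\Delta^8$. Define
$$N(x)=\mathbb E_x[Z_\sigma\wedge U(X_\sigma)],\qquad W(x,z)=r\,(z\wedge U(x))+(1-r)\,N(x),$$
with $r=r(x,z)$ and $W(\dagger,z)=z$. Conditioning on the first step gives $N(x)=\mathbb E_xW(X,Z)$. By Lemma 4(c),
$$-\Delta\le N-Q\le2\rho+\Delta.\tag{9}$$
Thus $h=Q-N$ satisfies $|h|\le3\rho$.

Write $V(x,z)=z\wedge Q(x)$. For $x\ne\dagger$,
$$W-V=r\,(z\wedge U-z\wedge Q)+(1-r)(N-Q)+(1-r)(Q-z)^+ .$$
So (9) and Lemma 4(b) give $|W-V|\le4\rho$.

*The residual problem.* For $x\ne\dagger$, define
$$b(x,z)=(z-W)\wedge4\rho,\qquad c(x,z)=(N-W)\wedge8\rho,\qquad u(x)=U-N.$$
By definition, $V-W=(z-W)\wedge(N-W+h)$. This minimum is at most $4\rho$, while $8\rho+h\ge4\rho$, so the two caps do not alter it. Taking expectations,
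$$h(x)=\mathbb E_x\big[b(X,Z)\wedge\big(c(X,Z)+h(X)\big)\big],\tag{10}$$
where the integrand is $0$ if $X=\dagger$.

Moreover, $N-W=r\,(N-z\wedge U)\ge r\,(N-U)$. Together with (9), this gives
$$c\ge-2\Delta r,\qquad|u-h|\le\Delta,\qquad b,c,u\in[-8\rho,8\rho].\tag{11}$$

*Estimation.* Estimate $r$ by averaging marks and $U$ by averaging hints. Estimate $N$ by averaging copies of $Z_\sigma\wedge\hat U(X_\sigma)$. All samples are bounded by $M$. The functions $b$, $c$ and $u$ are Lipschitz in $(r,U,N)$ with constant $O(M)$.

Since $M$, $H$ and $1/\zeta$ are polynomial in $\Delta$, we obtain estimates $\hat b,\hat c,\hat u,\hat N$ with root-mean-square error at most $\zeta$ from $\Delta^{O(1)}$ expected steps and hints. Clip the first three to $[-8\rho,8\rho]$.

*The new instance.* From $(x,s)$, a step proceeds as follows.

- With probability $\pi=|s|/L\le1$, return $(\dagger,\ L\operatorname{sign}(s)+\hat u(x))$.
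- Otherwise draw $(X,Z)=\mathrm{step}(x)$. If $X=\dagger$, return $(\dagger,0)$. If not, return the state $(X,\hat c(X,Z))$ with offer $\hat b(X,Z)$.

The estimation noise is part of this definition, so we can simulate the new instance exactly. Its range is at most $L+8\rho\le\Delta^{12}$. A new run is an old run that may be cut short, so its length is at most $H$.

*Its value.* Let $G(x,s)=s+h(x)$ and $G(\dagger)=+\infty$. For a new state $y$ with outcome $(Y,Z')$, define the residual $d(y)=\mathbb E_y[Z'\wedge G(Y)]-G(y)$. The term $L\operatorname{sign}(s)$ contributes exactly $s$ to this expectation. By (10) and (11),
$$|d(x,s)|\le\pi(\Delta+\zeta)+(1-\pi)\,2\zeta\le|s|\Delta/L+2\zeta.\tag{12}$$

Fix a starting state $y$ and a rule, and let $J$ be its expected cost. Sums below run over the states from which the rule takes a step. Telescoping gives
$$J\ge G(y)+\mathbb E\sum d,\tag{13}$$
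with equality for the *greedy* rule, which accepts exactly when $Z'\le G(Y)$.

We next bound $\Sigma=\mathbb E\sum|s|$. The payments $\pm L$ have total expectation $\mathbb E\sum s$, and the rest of the final cost is at least $-8\rho$. So $\mathbb E\sum s\le J+8\rho$. The negative parts come from the starting state, from (11) and from estimation error:
$$\mathbb E\sum s^-\le8\rho+2\Delta\cdot13\Delta^8+H\zeta\le35\rho .$$
Therefore every rule satisfies
$$\Sigma\le J+78\rho.\tag{14}$$

For the greedy rule, use $|G|\le11\rho$, $2H\zeta\le\rho$ and $\Delta/L\le1/2$ in (12)–(14). This gives $J\le12\rho+(J+78\rho)/2$, so $J\le102\rho$. The optimal rule costs no more, so $\Sigma\le180\rho$ for both rules.

Now apply (13) to the greedy rule for an upper bound on $Q'$, and to the optimal rule for a lower bound:
$$|Q'(y)-G(y)|\le180\rho\Delta/L+2H\zeta=182/\Delta.\qquad\square$$

**Proof of Theorem 3.** Transcripts form an instance in which the round-$T$ outcome is terminal. Every recursive call in Algorithm 1 has accuracy between $2^{12}\epsilon$ and $1$. We may therefore use induction on $\lceil\log_2(1/\epsilon)\rceil$.

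*Accuracy.* For $i<\ell$ we have $\Delta_i/\Delta_{i+1}=\Delta_i^{1/13}\ge2$. Hence
$$\sum_{i<\ell}185/\Delta_i\le370/2^{13}<1/20.$$

Suppose the stages before $i$ meet the hypotheses of the lemmas, so that $I_i$ has range $\Delta_i^{13}$. Thinning gives it length $13\Delta_i^{28}$. Each earlier stage $j$ contributes to (5) an error of at most $2/\Delta_j$ from thinning, $182/\Delta_j$ from shrinking and $1/\Delta_j$ from $\hat N_j$. The current thinning contributes $2/\Delta_i$.

By Minkowski's inequality, (5) has root-mean-square error at most $\Delta_i/2+1/20\le\Delta_i$ at every state. Lemma 5 therefore applies, and $I_{i+1}$ has range $\Delta_i^{12}=\Delta_{i+1}^{13}$.

In step 3, the range $M=2^{169}$ and length $H=1300M^2$ are constants. Evaluate (3) recursively to depth $D$, averaging $n$ sampled outcomes at each node and assigning value $0$ to non-terminal leaves. Truncation changes the value by at most $M$ times the probability that a run exceeds $D$ steps, hence by at most $MH/D$. Each level adds at most $M/\sqrt n$ to the root-mean-square error. Constant $D$ and $n$ make the total at most $1/2$.

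The final error is at most $\epsilon\,(1/20+1/5+1/2)\le\epsilon$.

*Cost.* Call a step of $I_{i+1}$, or an evaluation of $\hat N_i$, a *stage-$i$ operation*. For $i\ge1$, the length of $I_i$ is at most $13\Delta_{i-1}^{28}$, which is polynomial in $\Delta_i$. By Lemmas 4 and 5, there is a universal $a$ such that a stage-$i$ operation requests at most $\Delta_i^a$ steps of $I_i$ and hints in expectation. For $i=0$, a thinned step tests up to $T$ outcomes using runs of up to $T$ steps. The same bound then holds if we count $T^2$ replay calls as one request. These bounds are uniform in the state, so they multiply under nested calls.

Step 3 uses a bounded expected number of steps of $I_\ell$. Indeed, if $\ell\ge1$ then $\Delta_{\ell-1}<2^{15}$, so $I_\ell$ has bounded length. If $\ell=0$, step 3 uses $O(T^2)$ replay calls and (i) is proved.

For $\ell\ge1$, let $n_i$ be the expected total number of requests made by stage $i$, excluding work inside recursive calls. Steps 3 and 4 cause at most a constant number $C_0$ of stage-$i$ operations directly. By (5), each request from a later stage directly causes at most one more. Thus
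$$n_i\le\Delta_i^a\Big(C_0+\sum_{j>i}n_j\Big).$$
Since $\sum_{j\ge0}(12/13)^j=13$,
$$C_0+\sum_{j\ge i}n_j\le C_0\prod_{i\le j<\ell}(1+\Delta_j^a)\le C_0\Delta_i^{\,q},\qquad q=13(a+1).$$
Each hint makes exactly one recursive call, which proves (6). Arithmetic operations obey the same count after enlarging the constants.

For $i<\ell$ we have $2/\Delta_i\le\Delta_i^{-1/2}$, and the $\Delta_i$ at least double as $i$ decreases. So for $p\ge2q+2$,
$$C_0\sum_{i<\ell}\Delta_i^q(2/\Delta_i)^p\le2C_0\,2^{13(q-p/2)}.$$
Fix a universal $p$ that makes the right side at most $1/2$. Induction in (6) then gives $K(\epsilon)\le2C_0T^2\epsilon^{-p}$, proving (i).

*The rule.* At each round $t<T$, let $\hat Q_t$ be the median of $O(\log(2T/\epsilon))$ independent estimates of accuracy $\epsilon/16$. By Chebyshev's and Hoeffding's inequalities, all the $\hat Q_t$ are within $\epsilon/4$ of $Q_t$ with probability at least $1-\epsilon/2$. Stop at the first $t$ with $Z_t\le\hat Q_t+\epsilon/4$, or at $T$ if there is none.

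Let $V_t=Z_t\wedge Q_t$, with $V_T=Z_T$. On the event above, $\tau\le\tau^\star$ and $Z_\tau\le V_\tau+\epsilon/2$. Since costs lie in $[0,1]$,
$$\mathbb EZ_\tau\le\mathbb EV_{\tau\wedge\tau^\star}+\epsilon=\mathbb EV_1+\epsilon.\qquad\square$$

**Proof of Corollary 6.** Consider a family of rules that contains "always escalate" and, for each $\mu\in(0,1]$, a rule $\tau_\mu$ with regret at most $g(\mu)$. Modify $\tau_1$ so that it acts at round $T$ instead of escalating. This does not increase $J_1$, and the modified rule has regret at most $g(1)$ for every price $\mu\ge1$. Put $g(\mu)=g(1)$ for those prices.

Let $\bar A(b)$ be the supremum of $A$ over mixtures from this family with $R\le b$, where $b>0$. Always escalating is strictly feasible, so Lagrangian duality provides $\nu\ge0$ with
$$\bar A(b)=\sup_\tau\{A(\tau)+\nu\,(b-R(\tau))\},$$
the supremum running over the family. Substituting "always escalate" gives $\nu\le\bar A(b)/b\le A^\star(b)/b$. If $\nu=0$, substituting $\tau_1$ gives $\bar A(b)=1$. Otherwise, substituting $\tau_{1/\nu}$, read as $\tau_1$ when $\nu<1$, gives
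$$\bar A(b)\ge A^\star(b)-\nu\,g(1/\nu).\tag{15}$$

*(i)* Theorem 1 supplies order-$k$ rules with $g(\mu)=(\mu\wedge1)2^{1-k}$. The last term of (15) is then at most $2^{1-k}$.

*(ii)* Apply Theorem 3(ii) with costs $\hat e_t$ at each price in a grid of mesh $\epsilon$ containing $0$ and $1$. Replacing $e_t$ by $\hat e_t$ adds at most $2\kappa$ to the regret, and rounding the price adds at most $\epsilon$. Together with "always escalate", we obtain at most $3/\epsilon$ rules with $g\le2\epsilon+2\kappa$.

Run each rule on the labelled trajectories, with fresh rollouts. By Hoeffding's inequality, with probability at least $1-\gamma$ all empirical risks and automation rates are accurate to within $\epsilon$. The same then holds for all mixtures. Let $\hat\tau$ maximise empirical automation among mixtures with empirical risk at most $\beta-\epsilon$.

On this event, $R(\hat\tau)\le\beta$ and $A(\hat\tau)\ge\bar A(b)-2\epsilon$, where $b=\beta-2\epsilon$. If $2\epsilon+2\kappa>b$, the claimed automation bound is trivial. Otherwise, mixing with escalation shows $A^\star(b)\ge(b/\beta)A^\star(\beta)$, and (15) gives
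$$\bar A(b)\ge A^\star(b)\Big(1-\frac{2\epsilon+2\kappa}{b}\Big)\ge A^\star(\beta)-\frac{4\epsilon+2\kappa}{\beta}.$$
Subtracting $2\epsilon\le2\epsilon/\beta$ completes the proof. □
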